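\documentclass[authoryear,preprint,12pt]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{dsfont}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\e}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{A short proof of asymptotic normality for Dirichlet kernel density estimators under strong mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
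This paper gives a short proof of the asymptotic normality theorem of Daayeb, Khardani and Ouimet for the Dirichlet kernel density estimator of a strongly mixing sequence on the simplex. A telescoping identity expresses the effect of dependence on the characteristic function as a sum of covariances indexed by pairs of observations. A single estimate shows that this sum is negligible, and the same estimate gives the expansion of the mean squared error. No blocks or other auxiliary sequences are needed. The proof covers every bandwidth allowed by the theorem, does not use stationarity, and removes the theorem's dimension-dependent restriction on the mixing rate.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:introduction}

When a density is supported on the simplex, it is natural to estimate it with a kernel that has the same support. Dirichlet kernels were proposed for this purpose by \citet{AL85}. For independent and identically distributed (iid) data, the bias and variance of the Dirichlet kernel density estimator (KDE) were obtained by \citet{Chen99} in dimension one and by \citet{OT22} in every dimension. The latter also proved asymptotic normality.

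\citet{DKO25} carried the mean squared error (MSE) expansion and the asymptotic normality over to strongly mixing sequences. Their proof of normality divides the sample into big blocks, small blocks and a remainder, with lengths subject to five conditions. The small blocks and the remainder are discarded, the big blocks are decoupled by the inequality of \citet{VR59}, and Lindeberg's condition is then checked. Blocks are also used by \citet[Theorem~2.3]{Bosq98} for classical kernels, by \citet{BR10} for gamma kernels, and by \citet{BGOR25} for Wishart kernels.

For classical kernels, it is known that blocks can be avoided. The version of Lindeberg's method due to \citet{Rio97}, in which a function of the past is expanded into its successive increments, was applied to KDEs by \citet{CD00}. \citet{ElM11} used a related method for stationary strongly mixing fields under minimal bandwidth conditions. The closest work to the present one is that of \citet{BDLR08}. Their Lemma~3 reduces a central limit theorem to a moment condition and to the covariances between the complex exponential of each summand and that of the preceding partial sum. Their Proposition~4.2 applies it to Lipschitz convolution kernels and stationary weakly dependent sequences with bounded joint densities. Bounding the distance between a joint characteristic function and the product of its marginals by a sum over pairs goes back to \citet{Newman80}, for associated variables.

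The proof below combines the reduction of \citet{BDLR08} with Rio's expansion, and neither device is claimed as new. The point is that, for the uncentered and hence nonnegative summands of the Dirichlet KDE, each resulting covariance involves two variables dominated by two of the summands. The two bounds that control the covariance terms of the MSE \citep[p.~44]{Bosq98} survive this domination. Asymptotic normality therefore requires no dependence estimate beyond the one made for the MSE. The only fact about mixing that is quoted is the covariance inequality \eqref{eq:mixing} for bounded variables, and all kernel estimates are proved here.

Section~\ref{sec:definitions} fixes the notation, and Section~\ref{sec:results} states the two theorems. Section~\ref{sec:discussion} compares the argument with earlier ones. The theorems are proved in Section~\ref{sec:proofs} from two lemmas, which are established in Section~\ref{sec:lemmas}.

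\section{Definitions and notations}\label{sec:definitions}

Let $d\in\N$ and $[d]=\{1,\ldots,d\}$. Let $\mathcal{S}_d=\{\bb{x}\in[0,1]^d : x_1+\dots+x_d\leq 1\}$ be the simplex, with interior $\mathrm{Int}(\mathcal{S}_d)$. Every $\bb{x}\in\mathcal{S}_d$ is given the extra coordinate $x_{d+1}=1-x_1-\dots-x_d$. The kernel at $\bb{s}\in\mathrm{Int}(\mathcal{S}_d)$ with bandwidth $b>0$ is the Dirichlet density with parameters $s_1/b+1,\ldots,s_{d+1}/b+1$, that is,
\[
\kappa_{\bb{s},b}(\bb{x})=\frac{\Gamma(1/b+d+1)}{\prod_{i=1}^{d+1}\Gamma(s_i/b+1)}\prod_{i=1}^{d+1}x_i^{s_i/b},\qquad \bb{x}\in\mathcal{S}_d.
\]
Its maximum is denoted by $M_b$, and $\bb{\xi}_b=(\xi_1,\ldots,\xi_d)$ is a random vector with this density.

The observations $\bb{X}_1,\bb{X}_2,\ldots$ have a common density $f$ on $\mathcal{S}_d$, but need not form a stationary sequence. The Dirichlet KDE is
\[
\hat{f}_{n,b}(\bb{s})=\frac{1}{n}\sum_{j=1}^n Y_j,\qquad Y_j=\kappa_{\bb{s},b}(\bb{X}_j)\in[0,M_b].
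\]
Note that $\EE\{\hat{f}_{n,b}(\bb{s})\}=\EE(Y_1)=\EE\{f(\bb{\xi}_b)\}$.

With $\mathcal{F}_1^j=\sigma(\bb{X}_1,\ldots,\bb{X}_j)$ and $\mathcal{F}_k^{\infty}=\sigma(\bb{X}_k,\bb{X}_{k+1},\ldots)$, the strong mixing coefficients are
\[
\alpha(m)=\sup\big\{|\PP(A\cap B)-\PP(A)\PP(B)| : j\geq 1,\ A\in\mathcal{F}_1^j,\ B\in\mathcal{F}_{j+m}^{\infty}\big\}.
\]
For complex random variables, set $\Cov(U,V)=\EE(UV)-\EE(U)\EE(V)$, without conjugation. If $j<k$, and if $U$ and $V$ are bounded and measurable with respect to $\mathcal{F}_1^j$ and $\mathcal{F}_k^{\infty}$, respectively, then
\begin{equation}\label{eq:mixing}
|\Cov(U,V)|\leq 16\,\|U\|_{\infty}\|V\|_{\infty}\,\alpha(k-j).
\end{equation}
For real variables, this is the classical inequality with constant $4$ \citep[Corollary~1.1]{Bosq98}. The complex case follows by separating real and imaginary parts.

Both $u\ll v$ and $u=\OO(v)$ mean that eventually $|u|\leq Cv$, where $C$ may depend on $d$, on the law of the process and on the exponents in the assumptions below. A subscript $\bb{s}$ on $\ll$, $\OO$ or $\oo$ allows dependence on $\bb{s}$ as well. Finally, $u\sim v$ means that $u/v\to1$.

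\section{Convergence properties}\label{sec:results}

The assumptions are those of \citet{DKO25}, with the same numbering.

\begin{enumerate}[label=A\arabic*]\setlength\itemsep{0em}
\item $f\in C^2(\mathcal{S}_d)$. \label{ass:1}
\item Each pair $(\bb{X}_j,\bb{X}_k)$ with $j\neq k$ has a density $f(\bb{x})f(\bb{x}')+h_{j,k}(\bb{x},\bb{x}')$, and there is a $p\in(2,\infty)$ such that $\sup_{j\neq k}\|h_{j,k}\|_p<\infty$, the norm being that of $L^p(\mathcal{S}_d\times\mathcal{S}_d)$. \label{ass:2}
\item With the same $p$, there is a $\nu>2(p-1)/(p-2)$ such that $\alpha(m)\ll m^{-\nu}$. \label{ass:3}
\item $f$ is Lipschitz on $\mathcal{S}_d$. \label{ass:4}
\item As $n\to\infty$, one has $b=b(n)\to0$, $nb^{d/2}\to\infty$ and $n^{1/2}b^{d/4+1/2}\to0$. \label{ass:5}
\end{enumerate}

The leading terms of the bias and the variance involve the functions
\[
\begin{aligned}
g(\bb{s})&=\sum_{i\in[d]}\{1-(d+1)s_i\}\,\partial_i f(\bb{s})+\frac12\sum_{i,j\in[d]}s_i(\ind_{\{i=j\}}-s_j)\,\partial_i\partial_j f(\bb{s}),\\
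\psi(\bb{s})&=(4\pi)^{-d/2}(s_1\cdots s_{d+1})^{-1/2}.
\end{aligned}
\]
The first result is Theorem~1 of \citet{DKO25}.

\begin{theorem}[Mean squared error]\label{thm:MSE}
Let $\bb{s}\in\mathrm{Int}(\mathcal{S}_d)$ and $b=b(n)\to0$. Under Assumptions~\ref{ass:1}--\ref{ass:3},
\[
\EE\big\{|\hat{f}_{n,b}(\bb{s})-f(\bb{s})|^2\big\}=b^2g^2(\bb{s})+n^{-1}b^{-d/2}\psi(\bb{s})f(\bb{s})+\oo(b^2)+\oo_{\bb{s}}(n^{-1}b^{-d/2}).
\]
\end{theorem}

The second is their Theorem~2, without its additional hypothesis $\nu\geq(d+4)/2$.

\begin{theorem}[Asymptotic normality and plug-in confidence interval]\label{thm:CLT}
Let $\bb{s}\in\mathrm{Int}(\mathcal{S}_d)$. Under Assumptions~\ref{ass:2}--\ref{ass:5},
\[
n^{1/2}b^{d/4}\big\{\hat{f}_{n,b}(\bb{s})-f(\bb{s})\big\}\xrightarrow{\mathrm{law}}\mathcal{N}(0,\psi(\bb{s})f(\bb{s})),\qquad n\to\infty.
\]
Consequently, if $f(\bb{s})>0$, $\eta\in(0,1)$ and $z$ is the standard normal quantile of order $1-\eta/2$, then the interval with endpoints
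\[
\hat{f}_{n,b}(\bb{s})\pm z\,n^{-1/2}b^{-d/4}\sqrt{\psi(\bb{s})\hat{f}_{n,b}(\bb{s})}
\]
contains $f(\bb{s})$ with probability tending to $1-\eta$.
\end{theorem}

\begin{remark}
The convergence in law includes the degenerate case $f(\bb{s})=0$. For the interval, the condition $f(\bb{s})>0$ is left implicit by \citet{DKO25}, and it cannot be dropped. Take iid data with $f(\bb{x})$ proportional to $\|\bb{x}-\bb{s}\|_2$, and define $b$ by $nb^{d/2}=b^{-3/4}$, so that \ref{ass:2}--\ref{ass:5} hold. The interval contains $f(\bb{s})=0$ exactly when $T=nb^{d/2}\hat{f}_{n,b}(\bb{s})$ is at most $z^2\psi(\bb{s})$. The bound $M_b\ll_{\bb{s}}b^{-d/2}$ from Lemma~\ref{lem:kernel} gives both $\Var(T)\ll_{\bb{s}}\EE(T)$ and $b^{1/2}\ll_{\bb{s}}\EE\|\bb{\xi}_b-\bb{s}\|_2$. The latter shows that $\EE(T)\to\infty$, so the coverage probability tends to $0$ by Chebyshev's inequality.
\end{remark}

\section{Discussion}\label{sec:discussion}

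The identity \eqref{eq:identity} below takes the place of the whole blocking argument of \citet{DKO25}. It is also more direct than Lindeberg's method as carried out under strong mixing by \citet{ElM11}. There are no auxiliary Gaussian variables and no cutoff between near and distant indices. Moreover, the exponential is Taylor expanded only after the dependence has been removed, so no second-order terms have to be decoupled from the past. As for the kernel, Stirling's formula is used once, to evaluate $M_b$, and Jensen's inequality replaces the asymptotics of the $L^q$ norms.

Avoiding blocks is also what gives access to the whole of Assumption~\ref{ass:5}. Conditions (b), (d) and (e) in the proof of \citet{DKO25} require block lengths $p_n$ and $q_n$ such that
\[
q_n=\oo(p_n),\qquad n/p_n=\oo(q_n^{\nu}),\qquad p_n^2=\oo(nb^{d/2}).
\]
Together they force $n^{2/(\nu+1)}=\oo(nb^{d/2})$. This excludes, for example, the bandwidth with $nb^{d/2}=\log n$, which satisfies \ref{ass:5} and is covered here.

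Finally, the centered limit \eqref{eq:centered} is proved using only \ref{ass:2}, \ref{ass:3}, the continuity of $f$, and the conditions $b\to0$ and $nb^{d/2}\to\infty$. It thus applies to bandwidths of the MSE-optimal order, $b\sim c\,n^{-2/(d+4)}$ with $c>0$, which \ref{ass:5} excludes. For these, under \ref{ass:1}--\ref{ass:3}, the bias expansion \eqref{eq:bias} shows that the limit in Theorem~\ref{thm:CLT} becomes $\mathcal{N}(c^{(d+4)/4}g(\bb{s}),\psi(\bb{s})f(\bb{s}))$.

\section{Proofs}\label{sec:proofs}

The two proofs can be read independently. In both, dependence enters only through the numbers
\begin{equation}\label{eq:gamma}
\gamma_{j,k}=\sup_{U,V}|\Cov(U,V)|,\qquad j<k,
\end{equation}
where $U$ ranges over the complex $\mathcal{F}_1^j$-measurable variables with $|U|\leq Y_j$, and $V$ over the complex $\mathcal{F}_k^{\infty}$-measurable variables with $|V|\leq Y_k$. Lemma~\ref{lem:covariance} states that their sum over $j<k\leq n$ is $\oo_{\bb{s}}(nb^{-d/2})$.

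\subsection{Proof of Theorem~\ref{thm:MSE}}

Since $|\Cov(Y_j,Y_k)|\leq\gamma_{j,k}$, Lemmas~\ref{lem:kernel}(c) and~\ref{lem:covariance} give
\[
\Var\{\hat{f}_{n,b}(\bb{s})\}=\frac{\Var(Y_1)}{n}+\frac{2}{n^2}\sum_{1\leq j<k\leq n}\Cov(Y_j,Y_k)=n^{-1}b^{-d/2}\{\psi(\bb{s})f(\bb{s})+\oo_{\bb{s}}(1)\}.
\]
It remains to prove that the bias, which is the same as for iid data \citep[cf.][]{OT22}, satisfies
\begin{equation}\label{eq:bias}
\EE\{f(\bb{\xi}_b)\}-f(\bb{s})=b\,g(\bb{s})+\oo(b).
\end{equation}
By Lemma~\ref{lem:kernel}(b), the second-order Taylor polynomial of $f$ at $\bb{s}$, evaluated at $\bb{\xi}_b$, has mean $f(\bb{s})+b\,g(\bb{s})+\OO(b^2)$. The Hessian of $f$ is bounded and uniformly continuous. Hence, for every $\e>0$, the remainder is at most $\e\|\bb{\xi}_b-\bb{s}\|_2^2+C_{\e}\|\bb{\xi}_b-\bb{s}\|_2^4$ in absolute value, with $C_{\e}$ independent of $b$ and $\bb{s}$. As $\EE\|\bb{\xi}_b-\bb{s}\|_2^2\ll b$, it suffices to check that $\EE\{(\xi_i-s_i)^4\}\ll b^2$ for each $i\in[d]$.

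Put $a=1/b+d+1$ and $\mu_i=\EE(\xi_i)=s_i+\OO(b)$. The $\mathrm{Beta}(a\mu_i,a-a\mu_i)$ density $\beta$ of $\xi_i$ satisfies $\{x(1-x)\beta(x)\}'=-a(x-\mu_i)\beta(x)$, so an integration by parts yields
\[
\EE\{(\xi_i-\mu_i)^4\}=\frac{3}{a}\,\EE\{\xi_i(1-\xi_i)(\xi_i-\mu_i)^2\}\leq b\,\Var(\xi_i)\ll b^2.
\]
This proves \eqref{eq:bias}. Adding the squared bias to the variance gives the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:CLT}}

Let $\lambda=n^{-1/2}b^{d/4}$ and $\sigma^2=\psi(\bb{s})f(\bb{s})$. Fix a real $t\neq0$, and put
\[
\zeta_j=e^{\ii t\lambda Y_j},\qquad \varphi=\EE(\zeta_j),\qquad P_k=\zeta_1\cdots\zeta_k,\qquad P_0=1.
\]
The number $\varphi$ does not depend on $j$, because the $Y_j$ have a common law. Telescoping first in $k$, and then writing $P_{k-1}=1+\sum_{j<k}(P_j-P_{j-1})$, one finds
\begin{equation}\label{eq:identity}
\begin{aligned}
\EE(P_n)-\varphi^n
&=\sum_{k=1}^n\varphi^{n-k}\{\EE(P_k)-\varphi\,\EE(P_{k-1})\}
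=\sum_{k=1}^n\varphi^{n-k}\,\Cov(P_{k-1},\zeta_k)\\
&=\sum_{1\leq j<k\leq n}\varphi^{n-k}\,\Cov(P_j-P_{j-1},\,\zeta_k-1).
\end{aligned}
\end{equation}
Here $|\varphi|\leq1$, the increment $P_j-P_{j-1}$ is $\mathcal{F}_1^j$-measurable, and $\zeta_k$ is $\mathcal{F}_k^{\infty}$-measurable. Moreover, $|P_j-P_{j-1}|=|\zeta_j-1|\leq|t|\lambda Y_j$ for every $j$. By \eqref{eq:gamma} and Lemma~\ref{lem:covariance},
\begin{equation}\label{eq:decoupled}
|\EE(P_n)-\varphi^n|\leq t^2n^{-1}b^{d/2}\sum_{1\leq j<k\leq n}\gamma_{j,k}\longrightarrow0.
\end{equation}

What is left is the usual computation for iid summands. Let $Z=\lambda\{Y_1-\EE(Y_1)\}$. By Lemma~\ref{lem:kernel} and Assumption~\ref{ass:5}, $n\,\EE(Z^2)\to\sigma^2$ and $|Z|\leq\lambda M_b\ll_{\bb{s}}(nb^{d/2})^{-1/2}\to0$. Thus $n\,\EE(|Z|^3)\to0$, and Taylor's formula gives
\[
e^{-\ii tn\lambda\EE(Y_1)}\varphi^n=\{\EE(e^{\ii tZ})\}^n=\Big\{1-\frac{t^2\sigma^2+\oo_{\bb{s},t}(1)}{2n}\Big\}^n\longrightarrow e^{-t^2\sigma^2/2}.
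\]
By \eqref{eq:decoupled}, the limit is unchanged when $\varphi^n$ is replaced by $\EE(P_n)$. The left-hand side then becomes the characteristic function of $\lambda\sum_{j=1}^n\{Y_j-\EE(Y_j)\}$, so L\'evy's continuity theorem yields
\begin{equation}\label{eq:centered}
n^{1/2}b^{d/4}\big[\hat{f}_{n,b}(\bb{s})-\EE\{\hat{f}_{n,b}(\bb{s})\}\big]\xrightarrow{\mathrm{law}}\mathcal{N}(0,\sigma^2).
\end{equation}

By Assumption~\ref{ass:4} and Lemma~\ref{lem:kernel}(b), $|\EE\{f(\bb{\xi}_b)\}-f(\bb{s})|\ll(\EE\|\bb{\xi}_b-\bb{s}\|_2^2)^{1/2}\ll b^{1/2}$. Since $n^{1/2}b^{d/4+1/2}\to0$, the centering in \eqref{eq:centered} can be replaced by $f(\bb{s})$, which is the first assertion. It implies that $\hat{f}_{n,b}(\bb{s})\to f(\bb{s})$ in probability, and the second assertion follows from Slutsky's lemma. \qed

\section{Technical lemmas}\label{sec:lemmas}

In this section, $\bb{s}\in\mathrm{Int}(\mathcal{S}_d)$ is fixed and $b\to0$. The first lemma collects facts about the kernel that are familiar from the iid theory. In particular, the device of viewing the squared kernel as a multiple of another kernel appears in \citet{Chen99} and \citet{OT22}.

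\begin{lemma}\label{lem:kernel}
The following statements hold.
\begin{enumerate}[label=\textup{(\alph*)}]\setlength\itemsep{0em}
\item $M_b\sim(2/b)^{d/2}\psi(\bb{s})$.
\item For $i,j\in[d]$,
\[
\begin{aligned}
\EE(\xi_i-s_i)&=b\{1-(d+1)s_i\}+\OO(b^2),\\
\EE\{(\xi_i-s_i)(\xi_j-s_j)\}&=b\,s_i(\ind_{\{i=j\}}-s_j)+\OO(b^2).
\end{aligned}
\]
In particular, $\EE\|\bb{\xi}_b-\bb{s}\|_2^2\ll b$.
\item If $f$ is continuous on $\mathcal{S}_d$, then $b^{d/2}\,\Var(Y_1)\to\psi(\bb{s})f(\bb{s})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) One has $\kappa_{\bb{s},b}=\kappa_{\bb{s},b}(\bb{s})\,w^{1/b}$, where $w(\bb{x})=\prod_{i=1}^{d+1}(x_i/s_i)^{s_i}\leq\sum_{i=1}^{d+1}x_i=1$ by the weighted arithmetic--geometric mean inequality. Hence $M_b=\kappa_{\bb{s},b}(\bb{s})$. With $N=1/b$, Stirling's formula gives
\[
M_b\sim\frac{N^d\sqrt{2\pi N}\,(N/e)^N\prod_{i=1}^{d+1}s_i^{Ns_i}}{\prod_{i=1}^{d+1}\sqrt{2\pi Ns_i}\,(Ns_i/e)^{Ns_i}}=\frac{(2\pi b)^{-d/2}}{(s_1\cdots s_{d+1})^{1/2}}=(2/b)^{d/2}\psi(\bb{s}).
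\]

(b) It is enough to expand in $b$ the mean and covariance of the Dirichlet distribution,
\[
\mu_i=\EE(\xi_i)=\frac{s_i+b}{1+(d+1)b},\qquad \Cov(\xi_i,\xi_j)=\frac{b\,\mu_i(\ind_{\{i=j\}}-\mu_j)}{1+(d+2)b}.
\]

(c) From $\kappa_{\bb{s},b}=M_bw^{1/b}$, one gets $\kappa_{\bb{s},b}^2=(M_b^2/M_{b/2})\,\kappa_{\bb{s},b/2}$, and so
\[
\EE(Y_1^2)=(M_b^2/M_{b/2})\,\EE\{f(\bb{\xi}_{b/2})\}.
\]
Now $M_b^2/M_{b/2}\sim b^{-d/2}\psi(\bb{s})$ by (a), and $\EE\{f(\bb{\xi}_{b/2})\}\to f(\bb{s})$ by (b), while $0\leq\EE(Y_1)\leq\|f\|_{\infty}$.
\end{proof}

The second lemma is the only place where Assumptions~\ref{ass:2} and~\ref{ass:3} are used.

\begin{lemma}\label{lem:covariance}
If $f$ is bounded and Assumptions~\ref{ass:2}--\ref{ass:3} hold, then, uniformly in $n$,
\[
\sum_{1\leq j<k\leq n}\gamma_{j,k}=\oo_{\bb{s}}(nb^{-d/2}).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:kernel}(a), $M_b\to\infty$, so one may assume that $M_b\geq1$. The function $\kappa_{\bb{s},b}(\bb{x})\kappa_{\bb{s},b}(\bb{x}')$ is a probability density bounded by $M_b^2$. Jensen's inequality therefore gives
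\[
\Cov(Y_j,Y_k)=\int_{\mathcal{S}_d\times\mathcal{S}_d}h_{j,k}(\bb{x},\bb{x}')\,\kappa_{\bb{s},b}(\bb{x})\kappa_{\bb{s},b}(\bb{x}')\,\rd\bb{x}\,\rd\bb{x}'\leq M_b^{2/p}\|h_{j,k}\|_p.
\]
For $U$ and $V$ as in \eqref{eq:gamma}, it follows that
\[
|\Cov(U,V)|\leq\EE(Y_jY_k)+\EE(Y_j)\EE(Y_k)\leq M_b^{2/p}\|h_{j,k}\|_p+2\|f\|_{\infty}^2.
\]
Together with \eqref{eq:mixing}, this shows that, uniformly in $j<k$ and for any $\theta\in(0,1)$,
\[
\gamma_{j,k}\ll\min\big\{M_b^{2/p},\,M_b^2\,\alpha(k-j)\big\}\leq M_b^{2(1-\theta)/p+2\theta}\,\alpha(k-j)^{\theta}.
\]
By Assumption~\ref{ass:3}, one can fix $\theta$ with $1/\nu<\theta<(p-2)/(2p-2)$. The first inequality makes $\sum_{m\geq1}\alpha(m)^{\theta}$ finite, and the second makes the exponent of $M_b$ smaller than $1$. The sum of the $\gamma_{j,k}$ over $j<k\leq n$ is therefore $\oo_{\bb{s}}(nM_b)=\oo_{\bb{s}}(nb^{-d/2})$.
\end{proof}

\end{document}
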